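# On Reducing Loss Functions with Finite Memory to Delayed Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential decision making for individual sequences is studied when the loss depends on the last $\tau$ actions or, more generally, on the state of a finite system whose initial state affects the cumulative loss by at most $C$. The action space is finite, transitions are observed, and each loss function is revealed in full, possibly $d$ steps late. It is shown that this problem reduces to memoryless prediction with delay. Any deterministic on-line predictor of the state-action pairs visited by the reference strategies can be used as a black box, without convexity or stability assumptions, and $O(\sqrt n)$ regret is preserved. If the predictor proposes mixtures of reference strategies and has regret $R(\cdot)$, the resulting regret is at most $C+6mR(\lceil n/2m\rceil)$, where $m=\lceil C\rceil+d+1$. Up to constants, this extends the sub-sampling formula for pure delay.

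Two algorithms follow, each taking constant time per symbol for fixed alphabets and memory. The first competes with all strategies on a given machine with state set $S$. For fixed $\tau$ and alphabets, its regret has the worst-case optimal order $\sqrt{(d+1)|S|n}$, although finding the best strategy in hindsight is NP-hard. The second uses incremental parsing and asymptotically matches every randomized finite-state strategy. The running times are exponential in $\tau$, and so is the constant in the first regret bound. Under a hypothesis on noisy parities, no strategy whose running time is polynomial in $n$, $|S|$ and the size of the loss table avoids the latter dependence.

**Index Terms:** Loss functions with memory, delayed prediction, policy regret, finite-state strategies, Lempel-Ziv algorithm.

## 1 Introduction

In the sequential decision problem [1], actions $b_1,b_2,\ldots$ from a finite set $B$ are chosen on-line against an individual sequence $x_1,x_2,\ldots$ over a finite alphabet $A$. A standard goal is to do almost as well as the best strategy $b_t=g(s_t)$, where $s_t\in S$ is the state of a finite-state (FS) machine driven by the observations. When the loss has the form $\ell(b_t,x_t)$, this goal is attained efficiently, because each state defines a separate problem. The incremental parsing rule of Ziv and Lempel (LZ) [4] then gives a single algorithm that competes with all machines [2, 3].

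In many applications, however, the loss has the form
$$\ell(b_{t-\tau+1},\ldots,b_t,x_t).\tag{1}$$
Merhav, Ordentlich, Seroussi, and Weinberger [5] showed that vanishing normalized regret is still possible, by exponential weighting of entire reference strategies. Weinberger and Ordentlich [6] pointed out that these schemes are impractical, and traced the difficulty to the fact that (1) does not split over the states. They solved the case in which (1) is a weighted sum of delayed losses. For a pure delay $d$ such that $d+1$ divides $n$, they proved that sub-sampling is minimax, with regret
$$(d+1)\,R\big(n/(d+1)\big),\tag{2}$$
where $R$ is the minimax regret without delay. They also gave an LZ-based algorithm. In their application to prefetching, the processor stall time is not such a sum, and they replaced it by an additive surrogate.

Later work obtained $O(\sqrt n)$ regret for losses with memory from algorithms designed to change their decisions rarely or slowly [7, 8, 9]. Reductions for systems with state rely on learners of the same kind [11, 12, 13]. An arbitrary learner can be slowed down by batching, but this turns $\sqrt n$ into $n^{2/3}$ [5, 10]. When the loss is convex in the recent decisions, its partial gradients can be treated as delayed feedback [14, 15].

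These results do not remove the difficulty raised in [6]. There are $|B|^{|S|}$ strategies on a given machine, and the expected loss is not convex in the action probabilities of the states. Moreover, as we shall see, finding the best strategy in hindsight is NP-hard already for $\tau=2$. We know of no earlier method for (1) whose running time is polynomial in $|S|$ and whose regret is $\mathrm{poly}(|S|)\,n^{1-\epsilon}$.

In this paper we show that the general case reduces to the delayed one. At each time we predict a distribution for the whole window of $\tau$ actions, including those that have already been taken. Consecutive predictions may disagree on their overlap. They can nevertheless be followed by one random action sequence, at a cost proportional to the disagreement. We charge this cost to the two predictions involved, through prices that cancel along the trajectory of every reference strategy. The price charged to a prediction is known as soon as the next prediction is made. What remains is a memoryless problem with a delay of one step, to which sub-sampling applies.

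The argument covers any finite system whose initial state has bounded influence on the loss, under full information and for sequences fixed in advance. It has three consequences.

* Every deterministic memoryless predictor with $O(\sqrt n)$ regret yields a strategy with $O(\sqrt n)$ regret under memory. For predictors that mix reference strategies, memory $\tau$ costs no more than delay $\tau$ does in (2), up to absolute constants (Theorem 1).
* For fixed $\tau$ and alphabets, the optimal order of regret against a given machine is attained in constant time per symbol (Theorem 2). The constant in the regret is exponential in $\tau$. Under a hypothesis on noisy parities, this is unavoidable for efficient strategies (Theorem 3).
* An LZ-based algorithm asymptotically matches all randomized FS strategies on every sequence (Theorem 4), even though deterministic Markov strategies do not.

Several ingredients have precedents. Distributions on state-action pairs are the usual variables for learning in Markov decision processes with fixed dynamics [18]. Pricing the disagreement between local marginals is familiar from graphical models [19]. Following a changing distribution by coupling is used in [8, 20]. That on-line learning can be easy when optimization in hindsight is hard was shown, for memoryless problems, in [16, 17]. The closest reduction from memory to delay is the convex one in [15]. An LZ-based controller for stochastic Markov environments is given in [21].

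Section 2 presents the reduction. Section 3 treats a given machine, and Section 4 treats all machines at once. Section 5 returns to prefetching.

## 2 Reducing memory to delay

Let $Z$ be a finite set of system states, let $Y=Z\times B$, and let $z_1\in Z$ be given. In round $t=1,\ldots,n$, the decision maker sees a *context* $u_t$ and chooses $b_t$, possibly at random. The loss $\ell_t(z_t,b_t)\in[0,1]$ is incurred, and the system moves to $z_{t+1}=\varphi_t(z_t,b_t)$. The function $\varphi_t$ is revealed at the end of round $t$, and the function $\ell_t$ at the end of round $t+d$. The sequence $(u_t,\varphi_t,\ell_t)$ is arbitrary, but fixed in advance. We write $\bar{\mathcal L}$ for the expected cumulative loss.

Throughout, we assume that $d$ is known and that the system has *influence at most $C$*, for a known $C\ge0$. This means that, for every time interval and every sequence of actions on it, the losses accumulated from any two starting states differ by at most $C$. A loss that depends on the last $\tau$ actions is the special case in which $Z=B^{\tau-1}$, $\varphi_t$ is the shift, and $C=\tau-1$.

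For a distribution $q$ on $Y$, let $q^Z$ denote its marginal on $Z$, and let $\varphi_tq$ denote its image under $\varphi_t$. We write $\langle q,f\rangle$ for the mean of $f$ under $q$, and $\|\mu-\nu\|=\max_E[\mu(E)-\nu(E)]$ for the total variation distance. A *plan* is any sequence $q=(q_1,\ldots,q_n)$ of distributions on $Y$. Its cost is
$$J(q)=\sum_{t=1}^n\langle q_t,\ell_t\rangle+C\sum_{t=1}^{n-1}\|\varphi_tq_t-q_{t+1}^Z\|.\tag{3}$$

A *rule* $h$ maps contexts to distributions on $Y$, and $J(h)$ denotes the cost of the plan $q_t=h(u_t)$. The rule is *consistent* if $\varphi_th(u_t)=h(u_{t+1})^Z$ for all $t<n$. In particular, suppose that $h(u_t)$ is the law of $(z_t,b_t)$ under a reference strategy. Then $h$ is consistent, and $J(h)$ is the expected loss of that strategy. Every strategy has such a rule if the context contains the past, and mixtures of consistent rules are consistent.

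An *example* is a pair $(v,f)$, where $v$ is a context and $f:Y\to[0,1]$. A (memoryless) *predictor* is a deterministic algorithm that proposes a rule $h_j$ after receiving $j-1$ examples. It has *regret $R(k)$* with respect to a class $\mathcal H$ of rules if
$$\sum_j\langle h_j(v_j)-h(v_j),f_j\rangle\le R(k)\tag{4}$$
for every $h\in\mathcal H$ and every list of at most $k$ examples. The predictor may be told $k$.

**Theorem 1** *Let the system have influence at most $C$, and let a predictor with regret $R$ with respect to $\mathcal H$ be given.*

*a. With $m=\max(d,1)+1$, there is an on-line strategy such that, for all $h\in\mathcal H$,*
$$\bar{\mathcal L}\le J(h)+C+(2C+1)\,m\,R(\lceil n/m\rceil).$$

*b. Suppose that the predictor proposes only consistent rules. With $m=\lceil C\rceil+d+1$, there is an on-line strategy such that, for all $h\in\mathcal H$,*
$$\bar{\mathcal L}\le J(h)+C+6m\,R(\lceil n/2m\rceil).$$

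*In both cases, a round requires one evaluation of a rule, at most one update of a predictor, and $O(|Y|)$ further arithmetic operations.*

The proof rests on two lemmas. The first shows that any plan can be carried out at essentially its cost.

**Lemma 1** *Suppose that $p_t$ is available before $b_t$ is chosen, and that the plan $p$ does not depend on the actions drawn. Then there is an on-line strategy with $\bar{\mathcal L}\le J(p)+C$.*

*Proof:* We maintain a virtual state $\hat z_t$ such that $(\hat z_t,b_t)$ has law $p_t$. In round 1, draw this pair from $p_1$.

Given the pair for round $t$, let $\tilde z=\varphi_t(\hat z_t,b_t)$. Its law is $\mu=\varphi_tp_t$, whereas the next virtual state must have law $\nu=p_{t+1}^Z$. With probability $\min\{1,\nu(\tilde z)/\mu(\tilde z)\}$, set $\hat z_{t+1}=\tilde z$. Otherwise, declare a *jump* and draw $\hat z_{t+1}$ from the distribution proportional to $(\nu-\mu)^+$. The law of $\hat z_{t+1}$ is $\min(\mu,\nu)+(\nu-\mu)^+=\nu$, and a jump has probability $\|\mu-\nu\|$. Finally, draw $b_{t+1}$ from $p_{t+1}(\cdot\,|\hat z_{t+1})$.

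The jumps divide time into intervals. Within each interval, the virtual and the true state obey the same transitions under the same actions. The true loss on the interval therefore exceeds the virtual loss by at most $C$. The expected total virtual loss is $\sum_t\langle p_t,\ell_t\rangle$, and the expected number of intervals is $1+\sum_{t<n}\|\varphi_tp_t-p^Z_{t+1}\|$. □

Next, given the plan $p$, let $E_0=E_n=\emptyset$ and, for $1\le t<n$, let
$$E_t=\{z:(\varphi_tp_t)(z)>p_{t+1}^Z(z)\}.$$
Define the *priced loss*
$$\lambda_t(z,b)=\ell_t(z,b)+C\,\mathbf 1\{\varphi_t(z,b)\in E_t\}+C\,\mathbf 1\{z\notin E_{t-1}\}.\tag{5}$$
It takes values in $[0,2C+1]$. Since it involves only $\ell_t$, $\varphi_{t-1}$, $\varphi_t$, $p_{t-1}$, $p_t$, and $p_{t+1}$, it is known at the end of round $t+\max(d,1)$.

**Lemma 2** *For every plan $q$,*
$$J(p)-J(q)\le\sum_{t=1}^n\langle p_t-q_t,\lambda_t\rangle.$$

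*Proof:* Collecting the two terms that involve each $E_t$, we obtain
$$\sum_{t=1}^n\langle q_t,\lambda_t\rangle=Cn+\sum_{t=1}^n\langle q_t,\ell_t\rangle+C\sum_{t=1}^{n-1}\big[(\varphi_tq_t)(E_t)-q^Z_{t+1}(E_t)\big]\le Cn+J(q).$$
For $q=p$ equality holds, because $E_t$ attains the total variation distance. Subtracting the inequality from this equality proves the lemma. □

*Proof of Theorem 1:* For part a, run $m$ copies of the predictor, one for each residue of $t$ modulo $m$. Let $p_t$ be the value at $u_t$ of the rule proposed by the copy in charge of round $t$. This copy later receives the example $(u_t,\lambda_t/(2C+1))$. The example is known at the end of round $t+m-1$, before the copy is consulted again, so the procedure is well defined.

The examples depend on the predictions. This is harmless, since (4) holds for every list. Adding (4) over the copies gives
$$\sum_t\langle p_t-h(u_t),\lambda_t\rangle\le(2C+1)\,m\,R(\lceil n/m\rceil).$$
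The plan does not depend on the actions drawn, so Lemmas 1 and 2 give the claim.

For part b, divide time into blocks $I_1,I_2,\ldots$ of length $m$, the last of which may be shorter. Run two copies of the predictor, one for the odd blocks and one for the even blocks. Throughout $I_j$, use the rule $h_j$ proposed by the corresponding copy, so that $p_t=h_j(u_t)$.

By consistency, $E_t$ is empty unless $t$ ends a block. Hence, apart from constants, the priced losses of $I_j$ consist of the following weighted examples:

* $(u_t,\ell_t)$, with weight 1, for each $t\in I_j$;
* $(u_t,\mathbf 1\{z\notin E_{t-1}\})$, with weight $C$, for the first $t\in I_j$;
* $(u_t,\mathbf 1\{\varphi_t(z,b)\in E_t\})$, with weight $C$, for the last $t\in I_j$.

Pad a short block with examples whose loss is zero, so that the total weight is always $m+2C$. Using a fresh random variable $\xi_j$, select one example $(v_j,f_j)$ with probability proportional to its weight, and give it to the copy. Since $m\ge\max(d,1)$, this example is known before $I_{j+2}$ begins.

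The weighted examples of $I_j$ are determined by $h_{j-1}$, $h_j$, and $h_{j+1}$. By induction, $h_{j+1}$ is a function of $\xi_1,\ldots,\xi_{j-1}$. Thus $\xi_j$ is independent of $h_j$ and of these examples. Constants cancel in the difference of two means, so for every fixed $h\in\mathcal H$,
$$\mathbb E\sum_t\langle p_t-h(u_t),\lambda_t\rangle=(m+2C)\,\mathbb E\sum_j\langle h_j(v_j)-h(v_j),f_j\rangle\le3m\cdot2R(\lceil n/2m\rceil).$$
Applying Lemmas 1 and 2 conditionally on the $\xi_j$ completes part b.

In both parts, the images, marginals, prices, and random draws of a round require a constant number of passes over $Y$. □

**Discussion.** Part b cannot be improved in general, except for the constant. Let $C$ be an integer, let $\ell_t=\mathbf 1\{b_{t-C}\ne x_{t+d}\}$ for a binary sequence $x$, and take the two constant strategies as references. This is binary prediction with delay $C+d=m-1$. By [6, Theorem 1], its minimax regret for large $n$ has order $\sqrt{mn}$, which is the order given by part b.

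Part a is linear in $C$, and we do not know whether this is necessary. Its advantage is that the proposed rules need not correspond to any strategy. The predictor may therefore treat different contexts as unrelated problems, and the prices supply all the coordination between them. This restores the decomposition that memory seemed to exclude.

## 3 Efficient strategies for a given FS machine

Consider a machine $s_{t+1}=f(s_t,x_t)$ with state set $S$ and a given initial state, where $x_t$ is observed at the end of round $t$. The loss in round $t$ is an arbitrary function $\ell_t(b_{t-\tau+1},\ldots,b_t)\in[0,1]$, revealed $d$ rounds later. Actions before round 1 are fixed by $z_1$. This setting includes (1), as well as the weighted delayed losses of [6] after normalization. Regret is measured against the best strategy $b_t=g(s_t)$. Let $\beta=|B|\ge2$.

We use the following standard fact [22, Theorem 2.3]. Exponential weighting on a finite set $Y$, with parameter $\sqrt{8\ln|Y|/j}$ in its $j$th round, has regret at most
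$$2\sqrt{k\ln|Y|}\tag{6}$$
after any number $k$ of rounds with losses in $[0,1]$. In operation counts, a table access, an exponential, and a random draw each count as one operation.

**Theorem 2**

*a. Let $\Gamma=|S||A|^{\tau-1}+\tau-1$. There is an on-line strategy that uses $O(\beta^\tau)$ operations per round and, for every sequence, has expected regret at most*
$$\tau+8\sqrt{\tau^3(d+1)\,\Gamma\,n\ln\beta}.$$

*b. For $\tau=2$, there is an on-line strategy that runs in time polynomial in $|S|$, $\beta$, and $n$, and has expected regret $O\big(\sqrt{(d+1)|S|\beta^3n}\big)$, regardless of $|A|$.*

*Proof:* Let $m=\max(d,1)+1\le2(d+1)$. If $n<m$, the regret is at most $n\le\sqrt{(d+1)n}$, and both bounds hold. We may therefore assume that $\lceil n/m\rceil\le2n/m$.

Take as context the window of states $u_t=(s_{\max(1,t-\tau+1)},\ldots,s_t)$. A full window is determined by its first state and $\tau-1$ observations, so at most $\Gamma$ contexts occur. Under any strategy $g$, the pair $(z_t,b_t)$ is a function of $u_t$. Hence $g$ defines a rule $h_g$, and $J(h_g)$ is the loss of $g$.

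Let the predictor run exponential weighting on $Y=B^\tau$ separately for each context. By (6) and the Cauchy-Schwarz inequality, its regret with respect to all rules on these contexts is $R(k)=2\sqrt{\Gamma k\tau\ln\beta}$. Part a follows from Theorem 1a with $C=\tau-1$.

For part b we use Christiano's theorem [17, Theorem 1]. For $N$ items and $\beta$ labels, it provides a polynomial-time predictor that is shown a pair of items and outputs a distribution on pairs of labels. Its regret over $k$ rounds, with respect to all labelings of the items, is $O(\sqrt{N\beta^3k})$. Take as items the states in $S$, together with one extra item $s_0$ whose label stands for $z_1$. Apply Theorem 1a with $u_t=(s_{t-1},s_t)$ and $C=1$. □

**Discussion.** For fixed $\tau$, $A$, and $B$, the bound in part a is $O(\sqrt{(d+1)|S|n})$. This order is optimal in the worst case when $n\ge2(d+2)|S|$, by the replication argument of [6]. Let $A=\{0,1,2\}$ and $B=\{0,1\}$, and let the machine count the occurrences of 2 modulo $|S|$. Let the loss be $\mathbf 1\{b_t\ne x_{t+d}\}$ if $x_t,\ldots,x_{t+d}$ contains no 2, and zero otherwise. Form $|S|$ segments separated by the symbol 2, and pad the end with the same symbol. Each segment consists of $r=\lfloor n/((d+2)|S|)\rfloor$ independent fair bits, each repeated $d+1$ times. Any on-line strategy errs on half of the scored rounds in expectation. The best constant action for a segment makes fewer errors, by an expected amount of order $(d+1)\sqrt r$. Summing over the segments gives the claim.

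On the other hand, computing the loss of the best $g$ is NP-hard, already for $|A|=3$ and $\beta=\tau=2$. Given a connected cubic graph, let $S$ be its vertex set, and let $f(s,a)$ be the $a$th neighbor of $s$. Choose a sequence that traverses every edge once in each direction, and let the loss be $\mathbf 1\{b_{t-1}=b_t\}$ for $t\ge2$. The loss of $g$ is twice the number of edges that $g$ leaves uncut, and the maximum cut problem is NP-hard on cubic graphs [23]. Theorem 2 escapes this obstacle because it never commits to a function $g$.

Efficiency does have a price. Theorem 1b, applied to exponential weighting of all $\beta^{|S|}$ strategies, gives regret $O(\sqrt{(\tau+d)|S|n\ln\beta})$, without the factor $|A|^{\tau-1}$. To show that efficient strategies cannot avoid such a factor, we use the following form of a standard conjecture (see [24, 25]).

**Hypothesis P.** Fix $r\ge3$, and let $M=\lfloor N^{r/2-1}\rfloor$. Consider $M$ samples $(i_1,\ldots,i_r,y)$, in which all indices are independent and uniform on $\{1,\ldots,N\}$. In the *null* case, the labels $y$ are independent fair bits. In the *planted* case, $y=g(i_1)\oplus\cdots\oplus g(i_r)\oplus e$. Here $g$ is one uniformly random binary function, and the noise bits $e$ are independent, each equal to 1 with probability $0.1$. The hypothesis is that every randomized polynomial-time test distinguishes the two cases with an advantage that vanishes as $N\to\infty$.

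**Theorem 3** *Assume Hypothesis P. Let $A=B=\{0,1\}$ and $d=0$, and fix $0\le\theta<1/2$ and $c\ge1$. No strategy running in time polynomial in $n$, $|S|$, and $2^\tau$ has expected regret at most*
$$(\tau|S|)^c\sqrt{2^{\theta\tau}\,n}$$
*for all Markov machines, all $\tau$, all losses of the form (1) with values in $\{0,1\}$, and all sequences.*

The proof is given in the Appendix. Theorem 2a attains a bound of this form with $\theta=1$. The best exponent between $1/2$ and $1$ remains undetermined.

## 4 Decision making with memory via incremental parsing

We now compete with all machines at once. Given a sequence $x^{n+d}$, let
$$\varphi_t(z,b)=\varphi(z,b,x_t),\qquad\ell_t(z,b)=\ell(z,b,x_t^{t+d}),\tag{7}$$
where $\varphi$ and $\ell$ are known and $x_i^j=x_i\cdots x_j$. As before, the system has influence at most $C$.

A *randomized FS strategy* $F$ with $\Omega$ states plays $b_t=g(\sigma_t)$. Its initial state $\sigma_1$ may be random, and $\sigma_{t+1}$ is drawn from a law that depends on $(\sigma_t,z_t,x_t)$. Random actions, and dependence on earlier actions, are covered by including the action in the state. Let $\bar{\mathcal L}_F$ denote the expected loss of $F$ over $n$ rounds.

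### 4.1 Markov approximation of plans

The analyses in [2, 3, 6] first replace an arbitrary machine by a Markov one. With memory this step fails, as observed in [5]. For example, take the all-zero sequence and the loss $\mathbf 1\{b_{t-1}=b_t\}$. A deterministic Markov strategy eventually loses in every round, whereas a two-state machine need not lose at all. The step becomes valid again if the machine is replaced by a Markov *plan*. In the example, the plan that is uniform on $\{01,10\}$ in every round has cost zero.

**Lemma 3** *Let $F$ have $\Omega$ states, and let $K\ge1$ be an integer. There exist $k\in\{1,\ldots,K\}$, a function $h$, and a plan $q$ with $q_t=h(x_{t-k}^{t-1})$ for all $t>k$, such that*
$$J(q)\le\bar{\mathcal L}_F+(C+1)(n+d+1)\sqrt{\frac{(d+2)\ln(\Omega|Z|)}{K}}.$$

*Proof:* We use the chain rule as in [3, 6], with an additional term that controls the second sum in (3).

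Let $n'=n+d+1$. Append a new symbol $x_{n'}=\#$, and extend the sequence in both directions with period $n'$. Let the pair $\omega_t=(\sigma_t,z_t)$ evolve under $F$, except that on reading $\#$ it is redrawn from its initial law. Thus $\omega_t$ is a Markov chain whose transition at time $t$ is determined by $x_t$.

Let $T$ be uniform on $\{1,\ldots,n'\}$ and independent of this chain. Put $X_j=x_{T+j}$ and $W_j=\omega_{T+j}$. The process $(X_j,W_j)$ is stationary. The variables $Z_j=z_{T+j}$ and $Y_j=(z_{T+j},b_{T+j})$ are functions of $W_j$. Define $\ell$ to be zero when its arguments include $\#$, so that
$$\bar{\mathcal L}_F=n'\,\mathbb E\,\ell(Y_0,X_0^d).\tag{8}$$

Consider the conditional mutual informations, in nats,
$$a_k=I(X_0^d;W_0\,|\,X_{-k}^{-1}),\qquad a'_k=I(X_{-k-1};W_0\,|\,X_{-k}^{-1}).$$
By the chain rule, $\sum_ka'_k\le H(W_0)$.

Given $T$ and $W_{-k}$, the law of $W_0$ depends only on $(W_{-k},X_{-k}^{-1})$. Since $X_0^d$ is a function of $T$, it is conditionally independent of $W_0$ given $(W_{-k},X_{-k}^{-1})$. Using stationarity, we obtain
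$$a_k\le I(X_0^d;W_{-k}\,|\,X_{-k}^{-1})=\sum_{j=k}^{k+d}I(X_j;W_0\,|\,X_0^{j-1}).$$
Each $j$ appears for at most $d+1$ values of $k$, so $\sum_ka_k\le(d+1)H(W_0)$. As $H(W_0)\le\ln(\Omega|Z|)$, some $k\in\{1,\ldots,K\}$ satisfies
$$a_k+a'_k\le\frac{(d+2)\ln(\Omega|Z|)}{K}.\tag{9}$$

For this $k$, let $q_t$ be the law of $Y_0$ given $X_{-k}^{-1}=x_{t-k}^{t-1}$. By Pinsker's and Jensen's inequalities, any discrete random variables $U,U',V$ satisfy
$$\mathbb E\,\|P_{V|U}-P_{V|U,U'}\|\le\sqrt{I(U';V|U)/2}.\tag{10}$$
Apply (10) with $V=Y_0$, $U=X_{-k}^{-1}$, and $U'=X_0^d$. Since $0\le\ell\le1$, comparison with (8) gives
$$\sum_{t=1}^n\langle q_t,\ell_t\rangle=n'\,\mathbb E\big\langle P_{Y_0|X_{-k}^{-1}},\,\ell(\cdot,X_0^d)\big\rangle\le\bar{\mathcal L}_F+n'\sqrt{a_k/2}.$$

Now let $T=t<n$. By stationarity, $q_{t+1}^Z=P_{Z_1|X_{-k+1}^0}$. Moreover, $\varphi_t$ maps $P_{Y_0|X_{-k}^0}$ to $P_{Z_1|X_{-k}^0}$. Taking images does not increase the total variation distance, so
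$$\|\varphi_tq_t-q_{t+1}^Z\|\le\|P_{Y_0|X_{-k}^{-1}}-P_{Y_0|X_{-k}^{0}}\|+\|P_{Z_1|X_{-k}^0}-P_{Z_1|X_{-k+1}^0}\|.$$
By (10) and stationarity, the sum of the right-hand side over $t<n$ is at most $n'(\sqrt{a_k/2}+\sqrt{a'_k/2})$. Altogether,
$$J(q)-\bar{\mathcal L}_F\le(C+1)\,n'\Big(\sqrt{a_k/2}+\sqrt{a'_k/2}\Big)\le(C+1)\,n'\sqrt{a_k+a'_k},$$
and (9) completes the proof. □

### 4.2 Decision algorithm

The incremental parsing rule [4] cuts the sequence into phrases, each being the shortest string that is not an earlier phrase. The *node* of round $t$ is the part of the current phrase that precedes $x_t$, and its *depth* is its length. Every node of depth at least $\max(d,1)$ holds a copy of exponential weighting on $Y$. Round $t$ proceeds as follows.

a. Let $p_t$ be the distribution held by the current node, or the uniform distribution if the node holds none.

b. Draw $b_t$ as in Lemma 1.

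c. Observe $x_t$, and advance the parsing.

d. If $t'=t-\max(d,1)\ge1$, give the loss $\lambda_{t'}/(2C+1)$ to the copy at the node of round $t'$, if there is one.

The algorithm does not need the horizon, and uses $O(|Z||B|)$ operations per round. Let $c(x^n)$ be the number of phrases in $x^n$, counting an incomplete last phrase.

**Theorem 4** *For a system (7) with influence at most $C$, every sequence, every randomized FS strategy $F$ with $\Omega$ states, and every integer $K\ge\max(d,1)$, the expected loss of this algorithm satisfies*
$$\bar{\mathcal L}_{\rm LZ}\le\bar{\mathcal L}_F+C+(C+1)(n+d+1)\sqrt{\frac{(d+2)\ln(\Omega|Z|)}{K}}+(2C+1)\Big[Kc(x^n)+2\sqrt{n\,c(x^n)\ln|Y|}\Big].$$

*Proof:* Let $q$ be the plan of Lemma 3. By Lemmas 1 and 2, it suffices to bound $\sum_t\langle p_t-q_t,\lambda_t\rangle$ by the last term.

At most $Kc(x^n)$ rounds occur at depths less than $K$. Each of them contributes at most $2C+1$.

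Now consider a node of depth $j\ge K$. As noticed in [6], two visits to such a node are at least $j+1$ rounds apart, because the parsing must return to the root and descend again. Since $j\ge\max(d,1)$, the priced loss of each visit arrives before the next visit. The copy at this node therefore runs without delay.

The node also determines the last $k\le K$ observations, so $q_t$ is the same at all its visits. By (6), a node with $i$ visits contributes at most $2(2C+1)\sqrt{i\ln|Y|}$. At most $c(x^n)$ nodes are visited, and the Cauchy-Schwarz inequality completes the proof. □

**Corollary 1** *For a fixed system (7) with bounded influence, uniformly over all sequences and all randomized FS strategies $F$ with $\Omega$ states,*
$$\frac1n\big[\bar{\mathcal L}_{\rm LZ}-\bar{\mathcal L}_F\big]\le O\bigg(\Big(\frac{\ln(2\Omega)}{\ln n}\Big)^{1/3}\bigg).$$
*In particular, the algorithm asymptotically matches the best strategy with $n^{o(1)}$ states, chosen in hindsight.*

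*Proof:* Use $c(x^n)=O(n/\ln n)$ [4], and take $K=\max(d,1)+\lceil(\ln n)^{2/3}(\ln 2\Omega)^{1/3}\rceil$. □

## 5 Application: prefetching under the stall time loss

In prefetching, $x_t$ is a requested address and $b_t$ is an address fetched in advance. Vitter and Krishnan [27] applied incremental parsing to this problem without latency, and latency was introduced in [6] through an additive loss. We consider two simplified models in which the stall time itself is the loss. In both, time is measured in references.

Suppose first that a buffer holds the last $\tau$ prefetched addresses. Let $v_j\in[0,1]$ be the stall that remains when the requested address was prefetched $j$ rounds earlier. The loss is
$$\min\big(\{v_j:0\le j<\tau,\ b_{t-j}=x_t\}\cup\{1\}\big),$$
which has the form (1). Theorems 2a and 4 therefore apply to it directly.

An additive loss credits every matching prefetch, although only one of them is useful, and the difference can be large. Let $|A|=\tau$ and $v_j=0$ for all $j$. Let the requests be independent and nearly uniform, with one address slightly more likely than the others. The expected additive loss is minimized by always prefetching that address, which stalls on nearly a fraction $1-1/\tau$ of the requests. A machine that cycles through the addresses never stalls after $\tau$ rounds. By Corollary 1, the normalized stall time of our algorithm also tends to zero.

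Next, consider a cache of $\kappa$ lines with least-recently-used replacement and latency $D$. In each round, $b_t$ and then $x_t$ are touched. An absent address is inserted with a countdown $D$, which decreases by one per round until it reaches zero. The loss is the countdown of $x_t$ divided by $D$. The system state is the ordered list of cached addresses together with their countdowns.

This loss does not have finite memory, since a prefetched address may remain in the cache indefinitely. Its influence is nevertheless bounded. Feed two such caches the same touches. Once an address has been touched, it is present in both or in neither, because its presence depends only on the number of distinct addresses touched after it. Its two countdowns agree from $D$ rounds after its first touch onward, and they always agree if it was initially in neither cache. The losses thus differ in at most $2\kappa D$ rounds, and we may take $C=2\kappa D$.

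By Corollary 1, the algorithm of Section 4 attains, on every request sequence, the asymptotic stall time of the best randomized FS prefetcher for this cache. Its work per request does not depend on the size of the competing machine. It is, however, proportional to the number of cache states, so the method is practical only for small caches.

## A Appendix: Proof of Theorem 3

We turn a strategy with the stated regret into a test, following the general approach of [26]. Choose $r$ such that $r(1/2-\theta)>2c+1$, and let $N=2^k$. Use the Markov machine $s_t=x_{t-k}^{t-1}$, so that $|S|=N$. Let $\tau=(r-1)k+1\le rk$, and take the loss
$$\mathbf 1\{b_t\oplus b_{t-k}\oplus\cdots\oplus b_{t-(r-1)k}\ne x_t\}.$$

Encode each of the $M$ samples by its $r$ indices, written with $k$ bits each, followed by its label. Concatenating the encodings gives a sequence of length $n=M(rk+1)$. Since $r$ is fixed, the strategy runs on it in time polynomial in $N$. Its regret divided by $M$ is at most
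$$(rkN)^c\sqrt{N^{\theta r}(rk+1)/M},$$
which tends to zero by the choice of $r$.

Let $V$ be the loss of the strategy on the $M$ rounds in which $x_t$ is a label. In the null case, $V$ is binomial with parameters $M$ and $1/2$, so $\Pr\{V<0.4M\}\to0$.

In the planted case, compare with the reference strategy $b_t=g(s_t)$ defined by the planted function. When $x_t$ is a label, the states $s_{t-(r-1)k},\ldots,s_{t-k},s_t$ are the indices of its sample, and the reference strategy has expected loss $0.1$. In any other round, $x_t$ is a fair bit independent of the past and of $g$, and both strategies have expected loss $1/2$. The regret bound therefore gives $\mathbb EV\le0.2M$ for large $k$. By Markov's inequality, $\Pr\{V<0.4M\}\ge1/2$.

Thus the test that checks whether $V<0.4M$ has advantage at least $1/2-o(1)$, contradicting Hypothesis P. □
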